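# Extrapolating Uphill: Worst-Case Error Floors of FedExP under Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

FedExP enlarges the server step of Federated Averaging (FedAvg) when client updates disagree. Its convergence theorems assume exact gradients and full participation, while its use in practice involves neither. We show that these theorems fail under sampling, and we determine what replaces them.

Consider $L$-smooth clients with gradient variance $\sigma^2$, uniformly sampled cohorts of $S\ge6$ clients, total local step $h\le1/(6L)$, and the constant $\epsilon>0$ in the FedExP denominator. The error floor is the squared gradient norm that all iterates can stay above, in the worst case over populations and starting points. We prove that this floor is $\Theta(h^2\sigma^4/\epsilon+hLS\sigma^2)$ when $\epsilon\ge4h^3LS\sigma^2$, and infinite when $\epsilon\le h^3LS\sigma^2/100$. Larger cohorts therefore make the worst case worse. The floor is infinite even for nonnegative, non-convex losses with a common zero.

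For every $\epsilon>0$, we also give convex problems on which FedExP diverges almost surely when started at the minimizer. Finally, for $hLS\le1$ and $3\le R\le S$, replacing $\epsilon$ by an integer cap $R$ on the server step gives a floor of $\Theta(R\sigma^2/S)$.

## 1 Introduction

In FedAvg (McMahan et al., 2017), clients train locally and a server averages their updates. Jhunjhunwala et al. (2023) observed that local training resembles a projection when the clients are convex and share a minimizer. Their algorithm, FedExP, adapts the extrapolated projection method of Pierra (1984). It multiplies the average update by a factor that grows with the disagreement among clients.

**The Gap Left by Sampling.** With exact gradients and full participation, FedExP is guaranteed to work even without convexity or a shared minimizer. Its error floor vanishes with the client step size, whatever constant $\epsilon$ is added to the denominator of the server step. Under sampling, the server step becomes correlated with the update that it multiplies. Jhunjhunwala et al. regard this as an obstacle to the proof, report good experimental results, and leave the stochastic analysis open.

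This raises the question that we study: *how much of the FedExP guarantee survives when clients or gradients are sampled?*

**Our Contributions.** We answer this question under smoothness and bounded variance, in the range of client step sizes of the original analysis. Unless stated otherwise, cohorts are uniform of size $S\ge6$, and the worst case is over all population sizes and starting points. Write $h$ for the client step size times the number of local steps.

- For every $h$ and $\epsilon>0$, FedExP diverges almost surely on some one-dimensional convex problem. Either client sampling or gradient noise alone can cause this (Theorem 1).
- The floor on the squared gradient norm is $\Theta(h^2\sigma^4/\epsilon+hLS\sigma^2)$ when $\epsilon$ is above a constant multiple of $h^3LS\sigma^2$. It is infinite when $\epsilon$ is below another constant multiple. The first term has the asymptotically exact coefficient $1/16$ (Theorems 1–3, Corollary 1).
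- Tuning that guarantees a small error on all instances nearly turns extrapolation off. It still needs order $S^2$ times as many rounds as FedAvg in the worst case (Corollary 2).
- With $M$ clients, exact gradients and $\epsilon=0$, the floor tends to exactly $\sigma^2(M-S)/S$ as $h\to0$. The limit is the same for random and adversarial cohorts (Theorem 4).
- For $hLS\le1$, capping the server step at an integer $R\in[3,S]$ gives a floor of $\Theta(R\sigma^2/S)$. This order is optimal among rules that extrapolate by $R$ on diverse cohorts and do not extrapolate on unanimous ones (Theorem 5).

**Related Work.** It is well known that a step size can be biased by its dependence on the current sample. Our convex example borrows the rare large gradient that Reddi et al. (2018) used against Adam; see also Li & Orabona (2019). Orvieto et al. (2022) and Orabona & D'Orazio (2025) show bias and non-convergence for Polyak step sizes without interpolation. The closest quantitative result is that of Koloskova et al. (2023), who find a tight gradient-norm floor of order $\min\{\sigma,\sigma^2/c\}$ for SGD clipped at level $c$. That floor is bounded by the noise level and shrinks under minibatching. The FedExP floor has neither property.

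On the positive side, Li et al. (2024) and Anyszka et al. (2024) analyze proximal extrapolation with sampled clients in the interpolation regime. Geetika et al. (2024) add a client line search, assuming a common stationary point and accurate function estimates. Takakura et al. (2025) treat privacy noise under full participation. Horváth et al. (2022) prove convergence to a neighborhood for a growth-limited diversity step size on strongly convex problems. We know of no earlier lower bound for sampled FedExP, and no earlier upper bound under smoothness and bounded variance alone.

## 2 Problem Formulation and Preliminaries

The objective is $F=\frac1M\sum_{i=1}^MF_i$ on $\mathbb R^d$, with $F^*=\inf F>-\infty$.

**Assumption 1** (Smoothness). Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Heterogeneity). For all $w$, $\frac1M\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\sigma_g^2$.

**Assumption 3** (Gradient noise). Stochastic gradients are conditionally unbiased, with conditional variance at most $\sigma_l^2$. Given the past rounds, the clients' noises are independent of each other and of the cohort.

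Assumptions 1 and 2 are those of the non-convex theorem of Jhunjhunwala et al. (2023). They also imply the heterogeneity assumption of their convex theorem.

**FedExP with sampling.** Round $t$ draws a fresh uniform subset $\mathcal C\subseteq[M]$ of size $S\ge2$. Each client in $\mathcal C$ takes $\tau$ SGD steps of size $\eta_l$ from $w^{(t)}$ and returns $\Delta_i=w^{(t)}-w_i^{(t,\tau)}$. With $\bar\Delta=\frac1S\sum_{i\in\mathcal C}\Delta_i$, the server sets

$$
w^{(t+1)}=w^{(t)}-\eta_g\bar\Delta,\qquad
\eta_g=\max\left\{1,\frac{\sum_{i\in\mathcal C}\|\Delta_i\|^2}{2S(\|\bar\Delta\|^2+\epsilon)}\right\}.\tag{1}
$$

If the denominator vanishes, we set $\eta_g=1$.

**Notation.** Let $h=\eta_l\tau$, $\gamma=hL$ and $\lambda=\epsilon/h^2$. As in the original analysis, we assume $\gamma\le1/6$ throughout. Fix $\sigma>0$. An *instance* is a problem satisfying Assumptions 1–3 with $\sigma_g^2+\sigma_l^2/\tau\le\sigma^2$, in any dimension and with any $M\ge S$. Our results depend on two dimensionless numbers,

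$$
\rho=\frac{\sigma^2}{\lambda}=\frac{h^2\sigma^2}{\epsilon},\qquad \nu=\gamma S=hLS.
$$

**Error floor.** For fixed $L,\sigma,\eta_l,\tau,S,\epsilon$, define

$$
\Phi=\sup\Big\{\phi:\ \Pr\big(\inf_t\|\nabla F(w^{(t)})\|^2\ge\phi\big)>0\text{ for some instance and some }w^{(0)}\Big\}.
$$

This definition credits the algorithm with its best iterate over an unlimited run.

Our lower bounds prove more than the definition asks. An algorithm *climbs at level $\phi$* on an instance if, for every $\delta>0$, there is a starting point from which the following holds with probability at least $1-\delta$:

$$
\|\nabla F(w^{(t)})\|^2\ge\phi\ \text{ for all }t,\qquad F(w^{(t)})\to\infty.
$$

## 3 Lower Bounds for FedExP

### 3.1 Motivation: One Dissenting Client

Write $X_i=\Delta_i/h$, and let $\bar X$ and $v=\frac1S\sum_{i\in\mathcal C}\|X_i-\bar X\|^2$ be the cohort mean and variance. Then (1) becomes

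$$
w^{(t+1)}=w^{(t)}-h\eta_g\bar X,\qquad
\eta_g=\max\left\{1,\frac{\|\bar X\|^2+v}{2(\|\bar X\|^2+\lambda)}\right\}.\tag{2}
$$

A unanimous cohort has $\eta_g=1$. Suppose instead that $S-1$ clients return $a$, and the remaining client shifts the mean to $c$. Then $v=(S-1)\|a-c\|^2$, so the server step is

$$
\hat\eta(a,c)=\max\left\{1,\frac{\|c\|^2+(S-1)\|a-c\|^2}{2(\|c\|^2+\lambda)}\right\}.\tag{3}
$$

For example, take $M=400$, $S=20$ and $\lambda=1$. On a half-line, let 399 clients have slope $1$ and one client have slope $-39$, so that $F'=0.9$. The dissenter is sampled with probability $0.05$. In that case $\bar X=-1$ and $\eta_g=19.25$. The expected move is $h(0.05\cdot19.25-0.95)>0$, which points uphill.

### 3.2 Convex Objectives

All proofs are in Appendix A.

**Theorem 1** ($F_i$ convex). *Let $S\ge6$ and $\epsilon>0$. In each of the following settings there is a one-dimensional instance with convex clients for which $F$ has a minimizer:*

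*(a) exact gradients and $M\le1+S^2(\rho+4)^2/(16\rho)$ clients, all but one of them identical;*

*(b) stochastic gradients, identical clients and full participation, $M=S$.*

*On both instances FedExP climbs at level $(1-5/S)^2\rho\sigma^2/16$. Moreover, from every starting point, $w^{(t)}\to\infty$ and $F(w^{(t)})\to\infty$ almost surely.*

The average of the last two iterates and the $\eta_g$-weighted average of all iterates then diverge too.

In (a), the dissenter's objective is unbounded below. For any given horizon this can be avoided by adding $\frac L2\max\{0,w-W\}^2$ to every client. When $W$ is large, the assumptions still hold, every client has a minimizer, and the run up to that horizon is unchanged.

### 3.3 Non-Convex Objectives with a Common Minimizer

FedExP was designed for clients that share a minimizer. Without convexity, that property does not protect it. In the next construction, ordinary rounds move slowly down a slope. Each extrapolated round jumps sideways onto a higher copy of the same slope.

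**Theorem 2** ($F_i$ non-convex). *Let $S\ge2$ and $\epsilon>0$. Consider instances on $\mathbb R^2$ with exact gradients, all clients but one identical, and $F_i\ge0=F_i(0)$ for every $i$.*

*(a) There is such an instance on which FedExP climbs at level $\nu\sigma^2/24$.*

*(b) If $\rho\nu>64(1-1/S)^{-2}$, then for every $\phi>0$ there is such an instance on which FedExP climbs at level $\phi$.*

Part (a) holds however large $\epsilon$ is.

## 4 Convergence Analysis

We now show that, for small $\rho\nu$, these examples are the worst possible up to constants.

**Challenge in bounding the extrapolated step.** The squared length of the server step involves fourth powers of the client updates, while our assumptions bound only second moments. We use the fact that one very large update also enlarges the denominator of (2), unless the rest of the cohort cancels it. Lemma 4 in the appendix turns this into a bound that needs only second moments.

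**Theorem 3.** *Let $S\ge2$, $\epsilon>0$ and $\rho\nu\le1/4$. On every instance, FedExP satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|^2\le
\underbrace{\frac{7(F(w^{(0)})-F^*)}{hT}}_{\text{initial gap}}
+\underbrace{\frac{4h^2\sigma^4}{\epsilon}}_{\text{extrapolation bias}}
+\underbrace{16hLS\sigma^2}_{\text{amplified variance}} .
$$

**Corollary 1** (The error floor). *Let $S\ge6$ and $\epsilon>0$.*

*(a) If $\rho\nu\le1/4$, then*

$$
\max\left\{\Big(1-\frac5S\Big)^2\frac{\rho}{16},\ \frac{\nu}{24}\right\}\le\frac{\Phi}{\sigma^2}\le4\rho+16\nu .
$$

*The lower bound holds for all $\rho$ and $\nu$.*

*(b) If $\rho\nu\ge100$, then $\Phi=\infty$.*

*(c) If $\rho$ is fixed, $S\to\infty$ and $\nu\to0$, then $\Phi/\sigma^2\to\rho/16$.*

**Discussion.** The sum of $\rho$ and $\nu$ sets the size of the floor, and their product governs whether it is finite. The table compares this with the known upper bounds.

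| Method | Floor divided by $\sigma^2$ |
|---|---|
| FedExP, exact gradients and full participation (Jhunjhunwala et al., 2023) | $O(\gamma)$ |
| FedAvg with sampling (e.g., Jhunjhunwala et al., 2022) | $O(\gamma/S+\gamma^2)$ |
| FedExP with sampling, $\rho\gamma S\le1/4$ | $\Theta(\rho+\gamma S)$ |
| FedExP with sampling, $\rho\gamma S\ge100$ | $\infty$ |

FedAvg divides the sampling variance by $S$, whereas FedExP multiplies it by $S$. The reason is that a lone large update receives $\eta_g\approx S/2$, which undoes the averaging. A larger cohort contains such an update more often.

**Corollary 2** (Cost of a uniform guarantee). *Let $S\ge6$ and $0<\zeta\le\sigma^2$. Suppose that $\eta_l$ and $\epsilon>0$ are chosen so that $\Phi\le\zeta$.*

*(a) On every instance and in every round, $\mathbb E\eta_g\le1+415\,\zeta/\sigma^2$.*

*(b) For every $D\ge2\zeta/L$, some instance with $F(w^{(0)})-F^*=D$ needs at least $LDS\sigma^2/(96\zeta^2)$ rounds to reach $\|\nabla F\|^2\le\zeta$.*

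Theorem 3 with $\rho=\nu=\zeta/(40\sigma^2)$ matches the order in (b). By comparison, for $\zeta\le\sigma^2/S^2$, FedAvg with $\gamma$ of order $S\zeta/\sigma^2$ needs $O(LD\sigma^2/(S\zeta^2))$ rounds.

The corollary concerns tuning that works for all populations and starting points, as this FedAvg tuning does. If $\epsilon$ may depend on the instance and the horizon, it can be made so large that FedExP coincides with FedAvg with high probability.

## 5 Further Insights into Sampled Extrapolation

**Random cohorts are as bad as adversarial ones.** We next fix the population size. Let $\Phi_M$ be the floor restricted to instances with $M$ clients and exact gradients.

**Theorem 4.** *Let $2\le S<M$ and $\epsilon=0$. For every client step size,*

$$
\Phi_M\ge\frac{M-S}{S}\sigma^2 ,
$$

*and FedExP climbs at any smaller level on some one-dimensional convex instance. As $\gamma\to0$, $\Phi_M$ tends to this value. The limit is unchanged if an adversary chooses the cohorts.*

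In particular, omitting one random client per round is enough to cause divergence. A cohort whose updates almost cancel takes so long a step that it outweighs all other cohorts, however rarely it is drawn.

**Changing the formula does not remove the bias.** For $\bar\Delta\neq0$, call $\sum_{i\in\mathcal C}\|\Delta_i\|^2/(S\|\bar\Delta\|^2)$ the *diversity* of the cohort. Say that a server rule is *$R$-extrapolating* if it chooses

- $\eta_g\le1$ when all received updates coincide, and
- $\eta_g\ge R$ when the diversity is at least $2R$.

The rule may be randomized and may use the whole history.

The first requirement comes from the projection argument behind FedExP. That argument only guarantees that, on average, the local models are no farther from a solution than $w$ is. If all updates equal $\Delta$, the solution could be $w-\Delta/2$, and any $\eta_g>1$ would increase the distance to it.

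**Theorem 5.** *Let $R$ be an integer with $3\le R\le S$.*

*(a) There is a one-dimensional convex instance with exact gradients on which every $R$-extrapolating rule climbs at level $\frac{(R-2)^2}{4RS}\sigma^2$.*

*(b) If $\nu\le1$, every rule with $\eta_g\in[1,R]$ has floor at most $5R\sigma^2/S$.*

Rule (1) with $\epsilon=0$, capped at $R$, falls under both parts. Its floor is therefore $\Theta(R\sigma^2/S)$ when $\nu\le1$. With a cap, larger cohorts reduce the worst-case error again.

## 6 Conclusion

The restriction of the original FedExP theorems to exact gradients and full participation cannot be removed. Under sampling, FedExP has a bias that larger cohorts do not reduce and a variance term that they increase. When $\epsilon$ is too small, it has no finite worst-case floor.

These results concern constant hyperparameters, and the hard instances depend on them. The non-convex instances also use large populations, distant starting points and exactly placed steps. They do not contradict the reported experiments, which additionally use gradient clipping. We locate the transition to an infinite floor only up to a constant factor, and its exact position remains open.

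## Appendix A: Proofs

We begin with two standard facts.

**Lemma 1** (Escape). *Let $Y_0,Y_1,\dots$ be bounded i.i.d. variables with positive mean. For every $\delta>0$ there is a $W$ such that, with probability at least $1-\delta$, the partial sums stay above $-W$ and tend to infinity.*

**Proof.** By the strong law of large numbers, the partial sums tend to infinity almost surely. Their infimum is therefore almost surely finite. ∎

We apply the lemma to processes whose increment is at least $Y_t$ whenever they are above a threshold. Started at least $W$ above the threshold, such a process stays above it and tends to infinity on the stated event.

**Lemma 2** (From descent to a floor). *Write $g_t=\|\nabla F(w^{(t)})\|$, and let $\mathbb E_t$ denote expectation given the past rounds. Suppose that, for some $c>0$ and all $t$,*

$$
\mathbb E_tF(w^{(t+1)})\le F(w^{(t)})-c(g_t^2-\phi_0).
$$

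*Then $\frac1T\sum_{t<T}\mathbb Eg_t^2\le\frac{F(w^{(0)})-F^*}{cT}+\phi_0$, and $\inf_tg_t^2\le\phi_0$ almost surely.*

**Proof.** The first claim follows by summing. For $\phi>\phi_0$, let $N$ be the first $t$ with $g_t^2<\phi$. Summing up to $\min\{N,T\}$ gives $c(\phi-\phi_0)\,\mathbb E\min\{N,T\}\le F(w^{(0)})-F^*$. Hence $N$ is almost surely finite. ∎

### A.1 Lower Bound for Convex Objectives

For $b>0$, define $f_b(w)=\int_0^w\min\{Lx,b\}\,dx$. This function is convex and $L$-smooth, and it has slope $b$ on $[b/L,\infty)$.

In all our one-dimensional instances, every local gradient is at most $b$. A round started at $w\ge w_b:=b/L+hb$ therefore evaluates gradients only on the linear part.

**Proof of Theorem 1.** Set

$$
r=\sqrt\lambda,\quad B=\frac{\sigma^2}{4r},\quad b=\Big(1-\frac1S\Big)B,\quad G=S(b+r),\quad N=\frac{G^2}{\sigma^2}.
$$

Then $B^2=\rho\sigma^2/16$. Using $4br\le(b+r)^2\le(B+r)^2$, we get

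$$
S(S-1)\le N\le\frac{S^2(\rho+4)^2}{16\rho}.
$$

From (3), and from $G\ge Sr$,

$$
\hat\eta(b,-r)\,r\ge\frac{(S-1)(b+r)^2}{4r}=\frac{Nb}{S},\qquad
b-\frac GN=b-\frac{\sigma^2}{G}\ge\Big(1-\frac5S\Big)B>0.\tag{4}
$$

**Client sampling.** Let $M=\lceil N\rceil$. Put $F_i=f_b$ for $i<M$ and $F_M(w)=f_b(w)-Gw$. The gradient variance is at most $G^2/M\le\sigma^2$. We have $F'=f_b'-G/M$. By (4), $F$ has a minimizer, and its slope on the linear part is at least $(1-5/S)B$.

From $w\ge w_b$, a cohort without client $M$ moves by $-hb$. A cohort containing client $M$ has mean $b-G/S=-r$, so by (4) it moves by at least $hNb/S$. The mean increment is at least

$$
h\left[\frac SM\cdot\frac{Nb}S-\Big(1-\frac SM\Big)b\right]=\frac{hb}{M}(N-M+S)>0.
$$

Lemma 1 shows that FedExP climbs at the stated level.

**Gradient noise.** Let $M=S$ and $F_i(w)=f_b(w)-Gw/N$ for all $i$. By (4), $F$ again has a minimizer and slope at least $(1-5/S)B$ on the linear part.

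Use the stochastic gradient $f_b'(w)-\tau G\xi$, where the $\xi$ are independent Bernoulli variables with mean $p=1/(\tau N)$. It is unbiased and has variance at most $\tau^2G^2p=\tau\sigma^2$, as required.

Let $J$ be the number of successes among the $S\tau$ draws of a round. From $w\ge w_b$, the cohort mean is $b-JG/S$. The increment is $-hb$ if $J=0$, at least $hNb/S$ if $J=1$, and positive if $J\ge2$. Since

$$
\frac{\Pr(J=1)}{\Pr(J=0)}=\frac{S\tau p}{1-p}>\frac SN,
$$

the mean increment is positive. Lemma 1 applies again.

**Divergence from any starting point.** Call a round *special* if it includes client $M$ in the first instance, or has $J\ge1$ in the second. Each round is special with a fixed probability $q>0$.

From any point, a special round has $\bar X\le b-G/S=-r$, so it moves right by at least $hr$. Any other round is unanimous and consists of gradient descent on $f_b$, which never goes below $\min\{w,0\}$. All iterates therefore lie in $[\min\{w^{(0)},0\},\infty)$.

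Take $W$ from Lemma 1 with $\delta=1/2$. A fixed number $n$ of consecutive special rounds carries every point of this half-line beyond $w_b+W$. Thus, at every time, the conditional probability that $w^{(t)}\to\infty$ is at least $q^n/2$. By Lévy's zero–one law, this event has probability one. ∎

### A.2 Lower Bound for Non-Convex Objectives

We let the objective rise between the points that the server visits. This device is familiar from non-convex lower bounds such as those of Drori & Shamir (2020). Here the spacing of the steps must agree with the jump that FedExP itself chooses.

**Proof of Theorem 2.** Fix $L'\in(0,L)$ and parameters $b,r_2>0$ and $r_1\ge0$. Write $w=(x,y)$ and set

$$
a=(b,0),\qquad c=-(r_1,r_2),\qquad\hat\eta=\hat\eta(a,c),\qquad\ell=h\hat\eta r_2 .
$$

**The staircase.** Define $H(y)=L'\int_0^y\operatorname{dist}(s,\ell\mathbb Z)\,ds$. Its derivative is nonnegative, $L'$-Lipschitz and $\ell$-periodic, and it vanishes on $\ell\mathbb Z$. Also $H(y+\ell)-H(y)=L'\ell^2/4$.

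For $G>0$, consider the recursion $y_0=0$, $y_{k+1}=y_k+\eta_l(G-H'(y_k))$. By induction, for $k\le\tau$ we have $0\le y_k\le k\eta_lG$ and $H'(y_k)\le Ly_k\le\gamma G$. Hence $(1-\gamma)hG\le y_\tau\le hG$. Since $y_\tau$ is continuous in $G$, we can choose

$$
G\in\big[Sr_2,\tfrac65Sr_2\big]\quad\text{such that}\quad y_\tau=hSr_2.\tag{5}
$$

**The clients.** Put

$$
n=-\big(S(b+r_1),\,G\big),\qquad u(w)=bx+H(y),\qquad z(w)=\langle n,w\rangle .
$$

Let $M=\lceil\|n\|^2/\sigma^2\rceil$ and $q=S/M$. In both parameter choices below $\|n\|\to\infty$, so $M>S$.

For $K>0$, let $\Psi(s)=\int_0^s\min\{1,\max\{0,t/K\}\}\,dt$. Define

$$
F_i=\Psi\circ u\quad(i<M),\qquad F_M=\Psi\circ u+\Psi\circ z .
$$

These functions are nonnegative and vanish at the origin. Their gradients are Lipschitz with constant at most $L'+(\sup\|\nabla u\|^2+\|n\|^2)/K$. Since $\nabla u$ is bounded, we can choose $K$ so that this constant is at most $L$. The gradient variance is at most $\|n\|^2/M\le\sigma^2$ everywhere.

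**The dynamics.** All gradients are bounded, and $u$ and $z$ are Lipschitz. So there is a $K'\ge K$ such that local runs started in $\{u,z\ge K'\}$ stay in $\{u,z\ge K\}$, where $\Psi'=1$.

Start a round at a point with $u,z\ge K'$ and $y\in\ell\mathbb Z$. An ordinary client never changes $y$ and returns $X_i=a$. By (5) and periodicity, client $M$ returns

$$
X_M=\big(b-S(b+r_1),\,-Sr_2\big)=Sc-(S-1)a .
$$

The server therefore moves by $d_0=-ha$ with probability $1-q$, and by $d_1=-h\hat\eta c=(h\hat\eta r_1,\ell)$ with probability $q$. Both moves keep $y$ in $\ell\mathbb Z$.

The increments of $u$ and $z$ depend only on which move occurs. Their means satisfy

$$
m_u\ge\frac{qL'\ell^2}{4}-hb^2,\qquad
m_z=(1-q)hSb(b+r_1)-qh\hat\eta\big(Sr_1(b+r_1)+Gr_2\big).\tag{6}
$$

Suppose that both means are positive. Start at $w^{(0)}=j\big((M-S)d_0+Sd_1\big)$ for a large integer $j$. At this point $y\in\ell\mathbb Z$, $u=jMm_u$ and $z=jMm_z$.

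Apply Lemma 1 to both increment sequences, each with failure probability $\delta/2$. With probability at least $1-\delta$, the iterates stay in $\{u,z\ge K'\}$ and $F(w^{(t)})\to\infty$. On this event every iterate satisfies

$$
\|\nabla F(w^{(t)})\|=\|a+n/M\|\ge b-\sigma^2/\|n\|.\tag{7}
$$

It remains to make both means in (6) positive.

**Parameters for (a).** Since $25/576>1/24$, we can fix $L'$ and $b$ with

$$
\frac{\nu\sigma^2}{24}<b^2<\frac{25}{576}\cdot\frac{L'}{L}\,\nu\sigma^2 .
$$

Let $r_2\to\infty$ with $r_1=\sqrt{r_2}$. Then $\hat\eta\to S/2$ and $q\sim S\sigma^2/G^2$. By (5),

$$
\liminf\frac{qL'\ell^2}{4}\ge\frac{25\sigma^2}{36S}\cdot\frac{L'h^2S^2}{16}>hb^2 ,
$$

so eventually $m_u>0$. The first term of $m_z$ tends to infinity. The second stays bounded because $q=O(r_2^{-2})$. Thus eventually $m_z>0$ as well. The right side of (7) tends to $b$, which proves (a).

**Parameters for (b).** Take $r_1=0$ and $r_2=\sqrt\lambda$, and let $b\to\infty$. Then $G$ is bounded, $\hat\eta\sim(S-1)b^2/(4\lambda)$ and $q\sim\sigma^2/(Sb^2)$. So $q\hat\eta$ is bounded and $m_z\to\infty$. Moreover,

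$$
\frac{qL'\ell^2}{4hb^2}\longrightarrow\frac{L'}{L}\cdot\frac{\rho\nu}{64}\Big(1-\frac1S\Big)^2 .
$$

This limit exceeds $1$ when $L'$ is close to $L$, so eventually $m_u>0$. The right side of (7) tends to infinity, which proves (b). ∎

### A.3 Upper Bound

Condition on the past rounds, and write $w=w^{(t)}$ and $g=\|\nabla F(w)\|$. Imagine that all $M$ clients compute their updates, independently of the cohort. Define

$$
\mu=\frac1M\sum_i\mathbb EX_i,\qquad Z_i=X_i-\mu,\qquad
\theta=\frac{\gamma}{1-\gamma}\le\frac15,\qquad s=\frac{\sigma}{1-\gamma}\le\frac65\sigma .
$$

**Lemma 3** (Bounding local updates).

$$
\frac1M\sum_i\mathbb E\|Z_i\|^2\le s^2,\qquad
\|\mu-\nabla F(w)\|\le\theta(g+\sigma),\qquad
\mathbb E\|\bar X-\mu\|^2\le\frac{s^2}{S}.
$$

**Proof.** Let $\tilde w_k$ be exact gradient descent on $F$ from $w$, with step size $\eta_l$. Smoothness gives $\|\tilde w_k-w\|\le\eta_l\sum_{j<k}(g+L\|\tilde w_j-w\|)$. Therefore

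$$
\max_{k\le\tau}\|\tilde w_k-w\|\le\frac{hg}{1-\gamma}.\tag{8}
$$

Let $w_{i,k}$ be the local iterates and $\xi_{i,k}$ the gradient noises. Then

$$
\tilde w_k-w_{i,k}=\eta_l\sum_{j<k}\big[\nabla F_i(w_{i,j})-\nabla F_i(\tilde w_j)\big]
+\eta_l\sum_{j<k}\big[\nabla F_i(\tilde w_j)-\nabla F(\tilde w_j)+\xi_{i,j}\big].
$$

Take root mean squares over the noise and a uniform client $i$. The points $\tilde w_j$ are deterministic and the noises are martingale differences. So the second term has mean square at most $\eta_l^2(\tau^2\sigma_g^2+\tau\sigma_l^2)\le h^2\sigma^2$.

Let $U$ be the largest root mean square of the left side over $k\le\tau$. Then $U\le\gamma U+h\sigma$, which gives $U\le hs$.

Thus $X_i$ is within root mean square distance $s$ of the fixed vector $(w-\tilde w_\tau)/h$. The mean minimizes this distance, which proves the first bound.

Next, $\mu$ is the average of $\mathbb E\nabla F_i(w_{i,k})$ over $i$ and $k<\tau$. Hence $\|\mu-\nabla F(w)\|\le L\big(U+hg/(1-\gamma)\big)\le\theta(\sigma+g)$.

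Finally, $\sum_i\mathbb EZ_i=0$ implies $\sum_{i\ne j}\langle\mathbb EZ_i,\mathbb EZ_j\rangle\le0$. The cross terms in $\mathbb E\|\sum_{i\in\mathcal C}Z_i\|^2$ therefore have a nonpositive total, and the diagonal terms sum to at most $Ss^2$. ∎

**Lemma 4** (Bounding the extrapolated part). *Let $\epsilon>0$, $e=(\eta_g-1)\bar X$ and $\beta=s^2/(4\sqrt\lambda)$. Then*

$$
\mathbb E\eta_g\le1+\frac{s^2}{2\lambda},\qquad
\mathbb E\|e\|\le\beta,\qquad
\mathbb E\|e\|^2\le4\beta^2+\frac34Ss^2+\frac{3Ss^2}{16\lambda}\|\mu\|^2 .
$$

**Proof.** Let $V=\frac1S\sum_{i\in\mathcal C}\|Z_i\|^2$, so that $v\le V$ and $\mathbb EV\le s^2$. By (2),

$$
\eta_g-1\le\frac{V}{2(\|\bar X\|^2+\lambda)},\qquad
\|e\|^2\le\psi V^2,\quad\text{where }\psi=\frac{\|\bar X\|^2}{4(\|\bar X\|^2+\lambda)^2}.
$$

We have $\psi\le1/(16\lambda)$ and $\psi\|\bar X\|^2\le1/4$. The first two claims follow. For the third, write

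$$
S^2\,\mathbb E\|e\|^2\le
\underbrace{\mathbb E\Big[\psi\sum_{i\ne j\in\mathcal C}\|Z_i\|^2\|Z_j\|^2\Big]}_{T_1}
+\underbrace{\mathbb E\Big[\psi\sum_{i\in\mathcal C}\|Z_i\|^4\Big]}_{T_2}.
$$

**Bounding $T_1$.** Put $s_i^2=\mathbb E\|Z_i\|^2$. A given pair of clients is sampled with probability at most $S^2/M^2$. By independence,

$$
T_1\le\frac1{16\lambda}\cdot\frac{S^2}{M^2}\Big(\sum_is_i^2\Big)^2\le S^2\beta^2 .
$$

**Bounding $T_2$.** For $i\in\mathcal C$, let $W_i=\sum_{j\in\mathcal C\setminus\{i\}}Z_j$. Since $Z_i=S\bar X-S\mu-W_i$,

$$
\psi\|Z_i\|^2\le3\left(\frac{S^2}{4}+\frac{S^2\|\mu\|^2+\|W_i\|^2}{16\lambda}\right).\tag{9}
$$

Condition on $i\in\mathcal C$. Then $W_i$ is independent of $Z_i$. Each other client is included with some probability $p_1\le S/M$, and each other pair with some probability $p_2\le p_1$. Because $\sum_{j\ne i}\mathbb EZ_j=-\mathbb EZ_i$,

$$
\mathbb E\big[\|W_i\|^2\mid i\in\mathcal C\big]\le p_1\sum_{j\ne i}s_j^2+p_2\|\mathbb EZ_i\|^2\le p_1\sum_js_j^2\le Ss^2 .
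$$

Multiply (9) by $\|Z_i\|^2$, sum over $i\in\mathcal C$ and take expectations. This gives

$$
T_2\le3Ss^2\left(\frac{S^2}{4}+\frac{S^2\|\mu\|^2+Ss^2}{16\lambda}\right).
$$

Adding the two bounds and dividing by $S^2$ proves the claim. ∎

**Proof of Theorem 3.** The next iterate is $w^+=w-h(\bar X+e)$. By smoothness,

$$
\frac{\mathbb EF(w^+)-F(w)}{h}\le-\langle\nabla F(w),\mu\rangle+g\,\mathbb E\|e\|+\gamma\big(\mathbb E\|\bar X\|^2+\mathbb E\|e\|^2\big).\tag{10}
$$

Lemma 3 gives $\mathbb E\|\bar X\|^2\le\|\mu\|^2+s^2/S$, together with

$$
\langle\nabla F(w),\mu\rangle\ge(1-\theta)g^2-\theta\sigma g,\qquad
\|\mu\|^2\le\big(\tfrac65g+\theta\sigma\big)^2\le2g^2+4\theta^2\sigma^2 .
$$

Taking $e=0$ here recovers the FedAvg bounds quoted in Section 4.

For FedExP, substitute Lemma 4 into (10). The total coefficient of $\|\mu\|^2$ is at most $\chi:=\gamma+0.27\rho\nu\le1/4$. Since $S\ge2$,

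$$
\theta^2\le0.24\gamma\le0.12\nu,\qquad
\gamma s^2\Big(\frac1S+\frac{3S}{4}\Big)\le1.44\,\nu\sigma^2 .
$$

Set $A=1-\theta-2\chi\ge0.3$. Then

$$
\frac{\mathbb EF(w^+)-F(w)}{h}\le-Ag^2+(\beta+\theta\sigma)g+4\gamma\beta^2+2\nu\sigma^2\le-\frac A2(g^2-\phi_0),
$$

where the last step is Young's inequality and

$$
\phi_0=\frac{(\beta+\theta\sigma)^2}{A^2}+\frac{8\gamma\beta^2+4\nu\sigma^2}{A}.\tag{11}
$$

We have $\beta^2=\rho\sigma^2/(16(1-\gamma)^4)\le0.13\rho\sigma^2$. Therefore

$$
\frac{\phi_0}{\sigma^2}\le\frac{0.26\rho+0.24\nu}{0.09}+\frac{0.18\rho+4\nu}{0.3}\le4\rho+16\nu .
$$

Lemma 2 with $c=Ah/2\ge h/7$ completes the proof. ∎

**Proof of Corollary 1.** Lemma 2 also gives $\Phi\le\phi_0$ when $\rho\nu\le1/4$. Together with Theorems 1 and 2(a), this proves (a). Part (b) follows from Theorem 2(b), since $64(6/5)^2<100$.

In the limit of (c), we have $\gamma,\theta\to0$ and $A\to1$. Then (11) gives $\phi_0/\sigma^2\to\rho/16$, which matches the lower bound. ∎

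**Proof of Corollary 2.** The lower bound in Corollary 1 forces $\rho\le576\zeta/\sigma^2$ and $\nu\le24\zeta/\sigma^2$. Lemma 4 gives $\mathbb E\eta_g\le1+0.72\rho$, which proves (a).

For (b), let every client have the objective $f_b$ with $b^2=2\zeta$ and exact gradients. Start at the positive point where $f_b=D$. Every round is unanimous and lowers $f_b$ by at most $hb^2=2h\zeta$. A point with $(f_b')^2\le\zeta$ has $f_b\le\zeta/(2L)\le D/2$. Reaching one takes at least

$$
\frac{D}{4h\zeta}=\frac{LDS}{4\nu\zeta}\ge\frac{LDS\sigma^2}{96\zeta^2}
$$

rounds. ∎

### A.4 Fixed Populations and Other Server Rules

**Proof of Theorem 4.** Put $\kappa=\sigma\sqrt{(M-S)/S}$.

**Lower bound.** Choose $b>0$ with $b^2S(M-S)/M^2<\sigma^2$, and let $0<r\le\alpha\le b/(4S)$. Define the slopes

$$
x_1=-r+\alpha,\qquad x_2=-r-\alpha,\qquad x_i=-r\ \ (3\le i\le S),\qquad x_i=b\ \ (i>S).
$$

Set $F_i(w)=f_b(w)+(x_i-b)w$.

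As $\alpha\to0$, the variance of the slopes tends to $b^2S(M-S)/M^2$ and their mean tends to $b(M-S)/M$. Choose $b$ near its upper limit, and then choose $\alpha$ small. For all $r\le\alpha$, Assumption 2 then holds, and the slope of $F$ on the linear part is as close to $\kappa$ as we wish.

Start a round at $w\ge w_b$. Every cohort other than $\{1,\dots,S\}$ has mean in $[b/(2S),b]$ and mean square at most $b^2$. It therefore moves left by at most $hSb$.

The cohort $\{1,\dots,S\}$ has mean $-r$ and variance $2\alpha^2/S$. It moves right by at least $h\alpha^2/(Sr)$. Its probability $1/\binom MS$ does not depend on $r$, so the mean increment is positive for small $r$. Lemma 1 applies.

**Upper bound.** Fix any cohort, and let $z$ be its average of $\nabla F_i(w)-\nabla F(w)$. The average over the remaining clients is $-Sz/(M-S)$. Jensen's inequality on both groups gives

$$
M\sigma^2\ge S\|z\|^2+\frac{S^2}{M-S}\|z\|^2,
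$$

so $\|z\|\le\kappa$.

Let $\omega=\sigma\sqrt{M/S}$. The root mean square of $\|\nabla F_i(w)\|$ over the cohort is at most $g+\omega$. Applying (8) to $F_i$ gives $\|X_i-\nabla F_i(w)\|\le\theta\|\nabla F_i(w)\|$. Hence

$$
\|\bar X-\nabla F(w)\|\le\kappa+\theta(g+\omega),\qquad
\eta_g\|\bar X\|^2\le\frac1S\sum_{i\in\mathcal C}\|X_i\|^2\le1.44(g+\omega)^2 .
$$

Smoothness and $\theta\le1.2\gamma$ now give

$$
F(w^+)-F(w)\le-h\eta_g\big[g^2-\kappa g-2\gamma(g+\omega)^2\big].
$$

Fix $g_0>\kappa$. For $g\ge g_0$, the bracket is at least $g^2\big[1-\kappa/g_0-2\gamma(1+\omega/g_0)^2\big]$. For small $\gamma$, this is bounded below by a positive constant. Since $\eta_g\ge1$ and $F$ is bounded below, some iterate has $g<g_0$, whatever the sequence of cohorts. ∎

**Proof of Theorem 5.** For (a), set $M=RS$, $b^2=R\sigma^2/(4S)$ and $G=2Sb$. Let $F_i=f_b$ for $i<M$ and $F_M(w)=f_b(w)-Gw$. The gradient variance is at most $G^2/M=\sigma^2$. On the linear part $F'=b(1-2/R)$, whose square is the stated level.

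From $w\ge w_b$, a cohort without client $M$ is unanimous, so its increment is at least $-hb$. A cohort containing client $M$ has mean $-b$ and diversity $4S-3\ge2R$, so its increment is at least $hRb$. The latter case has probability $1/R$. These lower bounds on the increments are i.i.d. with mean $hb/R>0$, and Lemma 1 applies.

For (b), we have $\gamma\eta_g\le\gamma S\le1$. Smoothness then gives

$$
F(w^+)-F(w)\le-\frac{h\eta_g}{2}\big(g^2-\|\bar X-\nabla F(w)\|^2\big).
$$

By Lemma 3, $\|\bar X-\nabla F(w)\|^2\le2\|\bar X-\mu\|^2+4\theta^2g^2+4\theta^2\sigma^2$. Use $\eta_g\ge1$ on the term $(1-4\theta^2)g^2$ and $\eta_g\le R$ on the remaining terms. Since $\theta\le1/5$ and $\theta^2\le0.24\gamma\le0.24/S$,

$$
\mathbb EF(w^+)-F(w)\le-\frac h2\left(0.84\,g^2-\frac{3.84R\sigma^2}{S}\right).
$$

Lemma 2 bounds the floor by $\frac{3.84}{0.84}R\sigma^2/S\le5R\sigma^2/S$. ∎
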